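# A SHARP LOWER BOUND FOR CONVEX LOW-RANK AND SPARSE RECOVERY ON RANDOM DATA, AND HOW EARLY ITERATES OF ASALM BEAT IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao and Yuan proposed a convex model for low-rank and sparse recovery from incomplete, noisy data, and the splitting method ASALM for solving it. We study both on $n\times n$ data with Gaussian factors of rank $r=n^{o(1)}$, a fixed sampling probability $p$, and i.i.d. noise with a smooth, symmetric, light-tailed density. Every exact solution has squared error at least $(6-o(1))\nu rn/p$, where $\nu$ is the infimum of the asymptotic variances of Huber's estimators. This holds for every weight if the noise radius is at least of order $n$, and for every radius at the usual weight if $p>1/4$. The bound is sharp, and it is at least three times the information bound.

We then compute the error of early ASALM iterates, for a zero start, a radius $O(\sqrt n)$ and a penalty in a polynomial window. With a suitable weight, affine combinations of the iterates come arbitrarily close to the information bound. For Gaussian noise plus large impulses, a single iterate does so as the impulse range grows. At the two corruption levels tested by Tao and Yuan, the model's squared error is then larger by factors of about 3.69 and 4.24.

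**Key words.** Matrix recovery, sparse, low rank, augmented Lagrangian method, lower bound, early stopping.

**AMS subject classifications.** 90C25, 90C06, 62H12, 62F35

**1. Introduction.** Splitting a data matrix $C$ into a low-rank part $A^*$ and a sparse part is a basic task in statistics and imaging. For noisy data observed only on a set $\Omega$, Tao and Yuan [17] proposed the model
$$\min_{A,E}\ \|A\|_*+\tau\|E\|_1\quad\text{s.t.}\quad\|P_\Omega(C-A-E)\|_F\le\delta. \tag{1.1}$$
They solved it by the alternating splitting augmented Lagrangian method (ASALM), and took the accurate output on random data as evidence for the model. We ask how far this accuracy can be improved, and whether the model and the algorithm have the same accuracy.

Stability of (1.1) under complete observation was proved in [18], where simulations gave about twice the root-mean-square error of an oracle. Related convex programs attain optimal rates up to constant or logarithmic factors [6, 11]. For complete data with purely Gaussian noise, singular value shrinkage loses a factor three in squared error [8]. For Gaussian matrix completion, a separate debiasing step removes the loss [5]. These results do not determine the best constant of (1.1) with missing entries and outliers, or the error of the iterates of ASALM.

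We determine both for the random data of Section 2. Put $e(A)=\|A-A^*\|_F^2/(2rn)$. Let $I$ be the Fisher information of the noise, and let $\nu\ge1/I$ be the Huber variance defined in (2.1).

- If $\delta$ is at least of order $n$, which is the order of the noise norm, every solution of (1.1) has $e\ge3\nu/p-o(1)$, whatever $\tau$ is. The constant is sharp.
- If $\tau=1/\sqrt n$, $p>1/4$ and $\delta/n$ is small, every solution has $e$ at least of order $n/r$. The parameter choices of [17] are of this kind.
- With $\delta=O(\sqrt n)$, a zero start and penalty $\beta=\tau n^{-\alpha}$, $0<\alpha<1/8$, early iterates of ASALM have an explicit error. For suitable $\tau$, affine combinations of them approach $\mathbb Ee=1/(pI)$, which no estimator can beat.

Thus the possible improvement over the model, in these parameter ranges, is exactly the factor $3\nu I\ge3$.

That early stopping can remove shrinkage bias is an idea from Bregman iteration [15]. The closest result is [16], where a differential inclusion for sparse regression passes through the oracle estimator. Error bounds for early-stopped primal-dual methods appear in [13]. We also borrow the relation between regularization paths and inverse scale space flows [3], the linearization of splitting methods [12], and the use of score functions in matrix denoising [14]. Our contributions are the lower bound, uniform in the parameters, and the exact analysis of the unmodified discrete method from its first step.

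Sections 2 and 3 collect tools. Section 4 treats the model and Section 5 the algorithm. Section 6 concerns the information bound, Section 7 gives an example, and Section 8 concludes.

**2. Preliminaries.** The following objects are independent.

- As in [17], $A^*=LR^T$, where $L,R\in\mathbb R^{n\times r}$ have independent standard Gaussian entries. We assume $1\le r=n^{o(1)}$.
- Each position lies in $\Omega$ independently, with a fixed probability $p\in(0,1]$.
- The total noise $N=C-A^*$, impulses included, has i.i.d. entries with a fixed density $f$. This density is even, positive and $C^1$, decays at least exponentially, and has $I=\int f'^2/f<\infty$.

Scalar functions act entrywise, and inside expectations $N$ may denote one entry. For $c>0$ let $\psi_c(x)=\max(-c,\min(x,c))$ and
$$v(c)=\mathbb E\psi_c(N)^2,\qquad m(c)=\mathbb P(|N|\le c),\qquad \nu=\inf_{c>0}\frac{v(c)}{m(c)^2}. \tag{2.1}$$
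With $\phi=-f'/f$ we have $m(c)=\mathbb E\psi_c(N)\phi(N)$, so $\nu\ge1/I$. Let $\chi(c)$ be the indicator matrix of $\{(i,j)\in\Omega:|N_{ij}|\le c\}$.

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\circ$ for the entrywise product. The entrywise and singular value shrinkage operators are $\mathcal S_\ell$ and $\mathcal D_\lambda$. Let $A^*=U\Sigma V^T$ be the thin SVD, and $P_T$ the orthogonal projection onto $T=\{UY^T+Y'V^T\}$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $a\prec b$ if $|a|\le n^\varepsilon b$ w.o.p. for every $\varepsilon>0$. The symbol $O_\prec(b)$ denotes a term of Frobenius norm $\prec b$. Polynomially many such estimates can be used together. Note that $r\prec1$ and $\|N\|_\infty\prec1$.

LEMMA 2.1. *W.o.p. the nonzero singular values of $A^*$ lie in $[n/2,2n]$, and $\|U\|_\infty,\|V\|_\infty\prec n^{-1/2}$. Uniformly over $B\in T$ and all matrices $X$,*
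$$\|B\|_\infty\prec n^{-1/2}\|B\|_F,\qquad\|X\circ B\|\prec\|X\|\,\|B\|_\infty,\qquad\|P_TX\|_\infty\prec|X|/n,$$
*where $|X|$ is the largest absolute row or column sum of $X$.*

*Proof.* The first sentence is standard Gaussian concentration. It gives the first and third estimates, since $P_TX=UU^TX+XVV^T-UU^TXVV^T$. For the second, write $B=UY^T+Y'V^T$ with $Y=B^TU$ and $Y'=BV-UU^TBV$. Their entries are $\prec\sqrt n\|B\|_\infty$. Now use $\|X\circ xy^T\|\le\|x\|_\infty\|y\|_\infty\|X\|$. □

LEMMA 2.2. *Let $X$ be independent of $A^*$, with i.i.d. centered entries of variance $s^2$. Their law may depend on $n$, but each moment is bounded.*

(a) *$\|X\|\prec\sqrt n$, $\|P_TX\|_\infty\prec n^{-1/2}$, $\|U^TXV\|_F\prec1$, and $\|P_TX\|_F^2-2rns^2\prec\sqrt n$. Also $\mathbb E\|P_TX\|_F^2=(2n-r)rs^2$.*

(b) *If the entries are symmetric and uniformly bounded, then $\|X\|\le(2s+\varepsilon)\sqrt n$ w.o.p. for each $\varepsilon>0$.*

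(c) *If $s$ is bounded below, the Kolmogorov distance between the singular value distribution of $X/(s\sqrt n)$ and the quarter-circle law on $[0,2]$ is $\prec n^{-\kappa}$. Here $\kappa\in(0,1/4)$ is an absolute constant.*

(d) *If $\chi$ is independent of $A^*$ and has i.i.d. Bernoulli($q$) entries, with $q$ bounded below, then $\|P_T(\chi\circ B)-qB\|_F\prec n^{-1/2}\|B\|_F$ uniformly over $B\in T$.*

*Proof.* Part (a) follows from the matrix Bernstein inequality after truncation, Rosenthal's inequality, and the identity $\|P_TX\|_F^2=\|U^TX\|_F^2+\|XV\|_F^2-\|U^TXV\|_F^2$. For (b) see [2, Corollary 3.12], and for (d) see [4, Theorem 4.1]. Part (c) for the expected distribution is in [1]. McDiarmid's inequality completes it, since one row changes the distribution function by at most $1/n$. □

The next two lemmas linearize the two nonlinear operations.

LEMMA 2.3. *Let $c=c_n>0$ be deterministic. If $\|B\|_\infty\prec cn^{-1/2}$, where $B$ may depend on the data, then*
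$$P_\Omega\psi_c(N+B)=P_\Omega\psi_c(N)+\chi(c)\circ B+O_\prec(cn^{1/4}).$$

*Proof.* The remainder has entries at most $\|B\|_\infty$, and vanishes unless $\big||N_{ij}|-c\big|\le\|B\|_\infty$. Since $xf(x)$ is bounded, there are $\prec n^{3/2}$ such positions. □

LEMMA 2.4. *Fix $\gamma>0$. Let $\lambda\le n^{3/4}$ and $y=aA^*+X$, where $a\in[\gamma,2]$, $\|X\|\prec\lambda$, and $\|y-P_Ty\|\le(1-\gamma)\lambda$ w.o.p. Then w.o.p. $\sigma_r(y)\ge2\lambda$ and $\sigma_{r+1}(y)\le(1-\gamma/2)\lambda$, and*
$$\mathcal D_\lambda(y)=P_Ty-\lambda UV^T+O_\prec(\lambda^2/n).$$
*The tangent projection at $\mathcal D_\lambda(y)$ differs from $P_T$ by $\prec\lambda/n$ in operator norm.*

*Proof.* Let $y_r=U_1\Sigma_1V_1^T$ be the rank-$r$ truncation of $y$. Apply the Davis–Kahan theorem to the symmetric dilation of $y$. It shows that $U_1U_1^T$, $V_1V_1^T$ and $U_1V_1^T$ are within $O_\prec(\lambda/n)$ of $UU^T$, $VV^T$ and $UV^T$. Hence $y_r-P_Ty_r$ and $P_T(y-y_r)$ are $O_\prec(\lambda^2/n)$, so $y_r=P_Ty+O_\prec(\lambda^2/n)$. This bounds $\sigma_{r+1}(y)$, while $\sigma_r(y)$ is of order $n$. Therefore $\mathcal D_\lambda(y)=y_r-\lambda U_1V_1^T$. □

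**3. Reformulation and optimality.** Let $\mathbf B=\{Z:\|P_\Omega Z\|_F\le\delta\}$, and write the constraint of (1.1) as $A+E+Z=P_\Omega C$ with $Z\in\mathbf B$. Every solution $(\hat A,\hat E,\hat Z)$ has a multiplier
$$\Lambda\in\partial\|\hat A\|_*\cap\tau\,\partial\|\hat E\|_1$$
such that $\hat Z$ maximizes $\langle\Lambda,\cdot\rangle$ on $\mathbf B$. In particular $\Lambda$ vanishes off $\Omega$.

If $\delta>0$ and $\hat A\ne0$, then $P_\Omega\hat Z=\mu\Lambda$ with $\mu=\delta/\|\Lambda\|_F$. Eliminating $\hat E$ entrywise gives
$$\mu\Lambda=P_\Omega\psi_c(N-H),\qquad H=\hat A-A^*,\qquad c=\mu\tau\ge\delta/n. \tag{3.1}$$

Put $\ell=\tau/\beta$ and $\lambda=1/\beta$, and let $u$ be the multiplier divided by $\beta$. Started from $A^0=E^0=u^0=0$, ASALM is
$$\begin{aligned}
Z^k&=\operatorname{Proj}_{\mathbf B}(u^{k-1}+P_\Omega C-A^{k-1}-E^{k-1}),\\
E^k&=\mathcal S_\ell(u^{k-1}+P_\Omega C-A^{k-1}-Z^k),\\
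A^k&=\mathcal D_\lambda(u^{k-1}+P_\Omega C-E^k-Z^k),\\
u^k&=u^{k-1}+P_\Omega C-A^k-E^k-Z^k.
\end{aligned}\tag{3.2}$$
We use its Douglas–Rachford form (cf. [7]), treating $Z^k$ as an input.

LEMMA 3.1. *Let $\Pi=P_\Omega\psi_\ell$, $y^k=A^k+u^k$ and*
$$\mathcal T_Z(y)=\mathcal D_\lambda(y)+\Pi\big(y-2\mathcal D_\lambda(y)+C-Z\big).$$
*Then $A^k=\mathcal D_\lambda(y^k)$, $y^k=\mathcal T_{Z^k}(y^{k-1})$ and $\|A^k\|_F\le k\ell n$. Moreover,*
$$\|\mathcal T_Z(y)-\mathcal T_{Z'}(y')\|_F\le\|y-y'\|_F+\|P_\Omega(Z-Z')\|_F.$$

*Proof.* Off $\Omega$ we have $E^k=\mathcal S_\ell(E^{k-1})=0$. Since $x-\mathcal S_\ell(x)=\psi_\ell(x)$, it follows that $y^k=A^{k-1}+\Pi(u^{k-1}-A^{k-1}+C-Z^k)$. This gives the first three claims. The maps $J=\mathrm{id}-2\mathcal D_\lambda$, $\Pi$ and $2\Pi-\mathrm{id}$ are nonexpansive, and
$$2\mathcal T_Z(y)=y+C-Z+(2\Pi-\mathrm{id})(J(y)+C-Z).$$
Changing first $y$ and then $Z$ gives the inequality. □

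**4. The lower bound for the model.** The first two theorems hold simultaneously for all the stated parameters. They therefore allow tuning with knowledge of $A^*$.

THEOREM 4.1. *Fix $\varepsilon>0$. W.o.p., for all $\tau>0$ and $\delta\ge\varepsilon n$, every solution of (1.1) satisfies $e(\hat A)\ge3\nu/p-\varepsilon$.*

*Proof.* We may assume $e(\hat A)\le3\nu/p$. Then $\|H\|_F\prec\sqrt n$ and $\hat A\neq0$, so (3.1) holds with $c\ge\varepsilon$.

Replace $c$ by the nearest point of a grid of mesh $n^{-2}$ in $[\varepsilon,n+1]$. As $\|N-H\|_\infty<n$, this changes (3.1) by at most $1/n$ in Frobenius norm. Lemma 2.2 holds at all grid points together. Put
$$W=P_\Omega\psi_c(N),\quad s^2=pv(c),\quad\chi=\chi(c),\quad q=pm(c).$$

*Step 1: the spectrum of $\Lambda$.* By (3.1), $\mu\Lambda-W=O_\prec(\sqrt n)$. This difference is the sum of a matrix of rank $\prec\sqrt n$ and a matrix of spectral norm at most $n^{1/4}$. Hence Lemma 2.2(c) holds for $\mu\Lambda$ as well as for $W$. Since $\|\Lambda\|\le1$,
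$$\mu\ge(2-o(1))s\sqrt n. \tag{4.1}$$
The quarter-circle law has no atoms, so each singular value of $\Lambda$ has multiplicity $\prec n^{1-\kappa}$. The multiplicity of $1$ is at least $\operatorname{rank}\hat A$. Therefore
$$\|H\|_*\le(\operatorname{rank}\hat A+r)^{1/2}\|H\|_F\prec n^{1-\kappa/2}. \tag{4.2}$$

*Step 2: the tangent part of $\Lambda$.* From $\langle\Lambda,\hat A\rangle=\|\hat A\|_*$ we get
$$\sum_{i\le r}\sigma_i(A^*)(1-U_i^T\Lambda V_i)\le2\|H\|_*,$$
where $U_i,V_i$ are the columns of $U,V$. Both $\|\Lambda V_i-U_i\|^2$ and $\|\Lambda^TU_i-V_i\|^2$ are at most $2(1-U_i^T\Lambda V_i)$. Thus $P_T\Lambda=UV^T+O_\prec(n^{-\kappa/4})$.

Let $G=P_TW-\mu UV^T$. Then
$$P_T(W-\mu\Lambda)=G+O_\prec(\mu n^{-\kappa/4}). \tag{4.3}$$
The left side and $P_TW$ are $O_\prec(\sqrt n)$, so $\mu\prec\sqrt n$. Lemma 2.2(a) and (4.1) now give $\|G\|_\infty\prec n^{-1/2}$ and
$$\|G\|_F^2=2rns^2+r\mu^2+o(n)\ge(6-o(1))rns^2. \tag{4.4}$$

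*Step 3: linearization.* Up to the grid error, $W-\mu\Lambda=\chi\circ H+Y$. Here $|Y_{ij}|\le|H_{ij}|$, and $Y_{ij}=0$ unless $\big||N_{ij}|-c\big|\le n^{-1/4}$ or $|H_{ij}|>n^{-1/4}$. There are $\prec n^{7/4}$ such positions, so $\langle G,Y\rangle\prec n^{7/8}$. By Lemma 2.1 and (4.2),
$$|\langle G,\chi\circ H-qH\rangle|\le\|(\chi-\mathbb E\chi)\circ G\|\,\|H\|_*\prec n^{1-\kappa/2}.$$
Pairing (4.3) with $G$ yields $\|G\|_F^2=q\langle G,H\rangle+o(n)$. By Cauchy–Schwarz and (4.4),
$$e(\hat A)\ge(3-o(1))s^2/q^2\ge(3-o(1))\nu/p.\qquad\square$$

THEOREM 4.2. *Fix $\theta>1/(2\sqrt p)$. There is $\varepsilon>0$ such that w.o.p., for all $\tau\ge\theta/\sqrt n$ and $0\le\delta\le\varepsilon n$, every solution satisfies $\|\hat A-A^*\|_F\ge\varepsilon n$.*

*Proof.* Suppose not. On $\Omega$ we have $\hat E=N-H-\hat Z$, and $\|P_\Omega(H+\hat Z)\|_F\le2\varepsilon n$. So $\hat E_{ij}$ has the sign of $N_{ij}$ unless $|N_{ij}|\le\sqrt\varepsilon$ or $|H_{ij}+\hat Z_{ij}|\ge\sqrt\varepsilon$. Consequently
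$$\|\Lambda/\tau-P_\Omega\operatorname{sign}N\|_F^2=O(\sqrt\varepsilon\,n^2).$$
Choose $\gamma>0$ with $1/\theta+\gamma<2\sqrt p$. By Lemma 2.2(c), a fixed positive fraction of the singular values of $P_\Omega\operatorname{sign}N$ exceed $(1/\theta+\gamma)\sqrt n$. But $\|\Lambda/\tau\|\le\sqrt n/\theta$. For small $\varepsilon$ this contradicts Mirsky's inequality. □

THEOREM 4.3. *For every $\varepsilon>0$ there are $\tau$ of order $n^{-1/2}$ and a data-dependent $\delta$ of order $n$ such that w.o.p. (1.1) has a solution with $e(\hat A)\le3\nu/p+\varepsilon$.*

*Proof.* Fix $c$ and keep the notation $W,s,q,G$. Take $\mu=\mu_0\sqrt n$ with $\mu_0>2s$, and $\tau=c/\mu$. Let $(\hat A,\hat E)$ minimize
$$\|A\|_*+\tau\|E\|_1+\|P_\Omega(C-A-E)\|_F^2/(2\mu).$$
It satisfies (3.1), and solves (1.1) with $\delta$ equal to its residual norm.

Put $W(X)=P_\Omega\psi_c(N-X)$ and $H_0=G/q$. Lemmas 2.1–2.3 give, for some $\gamma>0$,
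$$P_TW(H_0)=\mu UV^T+O_\prec(n^{1/4}),\qquad\|W(H_0)-P_TW(H_0)\|\le(1-\gamma)\mu.$$
Apply Lemma 2.4 to $y=A^*+H_0+W(H_0)$. The matrix $A_1=\mathcal D_\mu(y)=A^*+H_1$ has $H_1=H_0+O_\prec(n^{1/4})$. The subgradient $\Lambda_1=(y-A_1)/\mu$ satisfies $\mu\Lambda_1=W(H_1)+O_\prec(n^{1/4})$. Hence, with $X=\hat A-A_1$,
$$\mu\langle\Lambda-\Lambda_1,X\rangle+\langle W(H_1)-W(H_1+X),X\rangle\prec n^{1/4}\|X\|_F.$$
The second term is nonnegative. The first is at least $(\gamma\mu/2)\|X-P_{T_1}X\|_*$, where $T_1$ is the tangent space at $A_1$. Thus $\|X-P_TX\|_F\prec n^{-1/4}\|X\|_F$.

Suppose $\|X\|_F\ge n^{1/3}$, and put $X'=n^{1/3}P_TX/\|X\|_F$. Since $\psi_c$ is monotone and 1-Lipschitz, the last display implies
$$\langle W(H_0)-W(H_0+X'),X'\rangle\prec n^{7/12}.$$
The entries of $H_0$ and $X'$ are $o(1)$. So the left side is at least $\langle\chi(c/2)\circ X',X'\rangle$, which is of order $n^{2/3}$ by Lemma 2.2(d). This is a contradiction.

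Therefore $H=H_0+O_\prec(n^{1/3})$. It follows that $\delta=(s+o(1))n$ and $e(\hat A)=(s^2+\mu_0^2/2)/q^2+o(1)$. Take $\mu_0$ near $2s$ and $c$ nearly optimal in (2.1). □

**5. The early iterates of ASALM.** Fix $\theta>0$, $\alpha\in(0,1/8)$ and $c>0$, and assume
$$\tau=\theta/\sqrt n,\qquad\beta=\tau n^{-\alpha},\qquad0\le\delta=O(\sqrt n),\qquad4p\theta^2v(c)<c^2. \tag{5.1}$$
Thus $\ell=n^\alpha$ and $\lambda=\ell\sqrt n/\theta$. All iteration indices below are at most $\ell/c+O(1)$.

The multiplier accumulates the noise and is roughly $\Pi(kN)$. As a result, the *sum* of the errors satisfies the same biased equation as the error of the model. One iterate is a difference of two such sums. Differencing removes the entries already clipped and, when few new entries are being clipped, also the shrinkage bias.

**5.1. A linear reference sequence.** Put $k_0=\lceil\log^2n\rceil$ and
$$\Psi_k=\Pi(kN),\quad\chi_k=\chi(\ell/k),\quad q_k=pm(\ell/k),\quad Q_kB=P_T(\chi_k\circ B)\ \ (B\in T).$$
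The $q_k$ are bounded below. Boundedness of $x^2f(x)$ and Lemma 2.2(d) give
$$q_{k-1}-q_k=O(1/\ell),\qquad|\chi_{k-1}-\chi_k|\prec n/\ell,\qquad\|Q_k-q_k\|\prec n^{-1/2}. \tag{5.2}$$

Call a data-dependent sequence $\bar Z^j$ *admissible* if $\|\bar Z^j\|_\infty\prec n^{-1/2}$ for all $j$, and $\|\chi_k\circ\bar Z^j\|\prec1$ for all $j>k_0$ and all $k$. For such a sequence let $S^k=\sum_{j\le k}\bar Z^j$ and
$$G_k=\lambda UV^T-P_T\Psi_k+P_T(\chi_k\circ S^k),\qquad h_k=\frac{G_{k-1}}{q_{k-1}}-\frac{G_k}{q_k}.$$
Define $x_k=(H^{k-1},b^k)\in T\times T$ by $x_1=(-A^*,A^*-G_1/q_1)$ and
$$x_{k+1}=M(Q_k)x_k+(0,h_{k+1}),\qquad M(q)=\begin{pmatrix}1&q\\-1&1-2q\end{pmatrix}. \tag{5.3}$$
With $B^k=b^k+G_k/q_k$, this says
$$B^1=A^*,\qquad B^{k+1}-B^k=H^{k-1}-2H^k,\qquad H^k-H^{k-1}=Q_kb^k. \tag{5.4}$$

LEMMA 5.1. *W.o.p., a product of $j$ consecutive operators $M(Q_k)$ has norm $O(\varrho^j)$, for a fixed $\varrho<1$. Moreover,*
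$$\|G_k\|_\infty\prec\ell n^{-1/2},\qquad\|x_k\|_\infty\prec k\varrho^k+n^{-1/2},\qquad H^k=-\operatorname{Re}(z^k)A^*+O_\prec(\lambda),$$
*where $z=1-p+i\sqrt{p(1-p)}$.*

*Proof.* The eigenvalues of $M(q)$ are $1-q\pm i\sqrt{q(1-q)}$, of modulus $\sqrt{1-q}$. So one fixed power of $M(q)$ has norm at most $1/2$ over the whole range of the $q_k$. By (5.2), consecutive products of that length have norm at most $3/4$. This proves the first claim, and the same claim for the matrices $M(q_k)$.

Apply Lemma 2.2(a) to $\Psi_k/\ell$ and to $\Psi_k-\Psi_{k-1}$. Apply Lemma 2.1 and (5.2) to $\chi_k\circ S^k$ and its increments. This gives the bound on $G_k$, and $\|G_k-G_{k-1}\|_\infty\prec n^{-1/2}$. Hence $\|h_k\|_\infty\prec n^{-1/2}$, and (5.3) yields $\|x_k\|_F\prec n\varrho^k+\sqrt n$.

Now regard $(M(Q_k)-M(q_k))x_k$ as an extra input. By (5.2) and Lemma 2.1, its entries are $\prec\|x_k\|_F/n$. The matrices $M(q_k)$ act entrywise, so the bound on $\|x_k\|_\infty$ follows.

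Finally compare $x_{k+1}$ with $M(p)^k(-A^*,A^*)$, whose first component is $-\operatorname{Re}(z^k)A^*$. For $k\le k_0$ the number $p-q_k$ is superpolynomially small, and for $k>k_0$ so is the comparison sequence. The difference therefore starts at $O_\prec(\lambda)$ and has inputs $O_\prec(\sqrt n)$. □

**5.2. Comparison with the algorithm.** Put
$$\bar A^k=A^*+H^k,\qquad\xi^k=kN+B^k-S^k,\qquad w^k=\Pi(\xi^k),\qquad\bar y^k=\bar A^{k-1}+w^k.$$

LEMMA 5.2. *Lemma 2.4 applies to $\bar y^k$, and $\mathcal D_\lambda(\bar y^k)=\bar A^k+O_\prec(\ell n^{1/4})$. Moreover,*
$$\|y^k-\bar y^k\|_F\prec\ell^2n^{1/4}+\sum_{j\le k}\|P_\Omega(Z^j-\bar Z^j)\|_F.$$

*Proof.* We have
$$w^k=\Psi_k+\chi_k\circ(B^k-S^k)+O_\prec(\ell n^{1/4}). \tag{5.5}$$
Indeed, for $k\le k_0$ all entries involved are $\prec1$, so nothing is clipped. For $k>k_0$, use Lemma 2.3 at level $\ell/k$ and multiply by $k$.

Projecting (5.5) and using (5.2) and (5.4), we obtain
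$$P_T\bar y^k-\lambda UV^T=\bar A^{k-1}+Q_kB^k-G_k+O_\prec(\ell n^{1/4})=\bar A^k+O_\prec(\ell n^{1/4}).$$
For the normal part, Lemma 2.1 and admissibility give
$$\|(\chi_k-\mathbb E\chi_k)\circ B^k\|+\|\chi_k\circ S^k\|\prec\sqrt n.$$
Since $v(t)/t^2$ is nonincreasing, Lemma 2.2(b) and (5.1) give $\|\Psi_k\|\le(1-2\gamma)\lambda$ for some $\gamma>0$. As $\bar A^{k-1},B^k\in T$, it follows that $\|\bar y^k-P_T\bar y^k\|\le(1-\gamma)\lambda$.

Lemma 2.4 therefore applies with $a=1-\operatorname{Re}z^k\ge1-\sqrt{1-p}$. Its error is $O_\prec(\ell^2)$, which proves the first assertion.

Next we claim that
$$w^{k+1}=\Pi(w^k+\xi^{k+1}-\xi^k).$$
This is clear at entries with $|\xi^k_{ij}|\le\ell$. At any other entry, $k|N_{ij}|\ge\ell/2$. Hence $k>k_0$ and $|N_{ij}|\ge c/3$. By Lemma 5.1, both $\xi^k_{ij}$ and its increment then have the sign of $N_{ij}$, so the entry stays clipped.

By (5.4), $\xi^{k+1}-\xi^k=C+\bar A^{k-1}-2\bar A^k-\bar Z^{k+1}$. Thus
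$$\bar y^{k+1}=\mathcal T_{\bar Z^{k+1}}(\bar y^k)+O_\prec(\ell n^{1/4}),\qquad\bar y^1=\mathcal T_{\bar Z^1}(0).$$
Sum these errors over $O(\ell)$ steps, using Lemma 3.1. □

LEMMA 5.3. *There is an admissible sequence with $\|P_\Omega(Z^k-\bar Z^k)\|_F\prec\ell$.*

*Proof.* By (3.2), $P_\Omega Z^k=\zeta_kX^k$ with $0\le\zeta_k\le\delta/\|X^k\|_F$, where
$$X^1=P_\Omega C,\qquad X^k=P_\Omega(2u^{k-1}-u^{k-2}+Z^{k-1})\quad(k\ge2).$$
First use Lemma 5.2 with $\bar Z=0$. It gives $u^k=w^k-H^k+H^{k-1}+O_\prec(\ell\sqrt n)$. By Lemma 5.1, $X^k=\bar X^k+O_\prec(\ell\sqrt n)$, where
$$\bar X^k=\begin{cases}P_\Omega(kN+Y^k),&k\le k_0,\\2\Psi_{k-1}-\Psi_{k-2},&k>k_0,\end{cases}$$
for some $Y^k\in T$ with $\|Y^k\|_\infty\prec1$. In both cases $\|\bar X^k\|_\infty\prec k$.

Also $\|\bar X^k\|_F$ is w.o.p. at least a constant times $kn$. In the first case, pair $\bar X^k$ with $P_\Omega N$ and use $\langle P_TP_\Omega N,Y^k\rangle\prec n^{3/2}$. In the second, use $|\bar X^k_{ij}|\ge(k-1)\min(|N_{ij}|,c/2)$ on $\Omega$.

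Hence $\zeta_k\prec1/(k\sqrt n)$. Take $\bar Z^k=\zeta_k\bar X^k$. It is admissible because $\|\chi_k\circ\bar X^j\|\prec j\sqrt n$ for $j>k_0$, by Lemma 2.2(a). □

**5.3. The error at the stopping index.** Define
$$g=\frac{2cf(c)}{m(c)},\qquad\varphi_c(x)=x\mathbf 1_{\{|x|\le c\}}+g\psi_c(x).$$

THEOREM 5.4. *Assume (5.1). Let $k=\lfloor\tau/(\beta c)\rfloor$ and $A_{[c]}=k^{-1}\sum_{j=1}^kA^j$. W.o.p. the iterates $A^1,\dots,A^k$ have rank $r$. Up to remainders whose expected squared Frobenius norm is $o(rn)$,*
$$A^k-A^*=\frac{P_TP_\Omega\varphi_c(N)-g(c/\tau)UV^T}{pm(c)}, \tag{5.6}$$
$$A_{[c]}-A^*=\frac{P_TP_\Omega\psi_c(N)-(c/\tau)UV^T}{pm(c)}. \tag{5.7}$$
*In particular,*
$$\lim_{n\to\infty}\mathbb E\,e(A^k)=\frac{\mathbb E\varphi_c(N)^2}{pm(c)^2}+\frac{g^2c^2}{2\theta^2p^2m(c)^2}. \tag{5.8}$$

*Proof.* By Lemmas 5.2 and 5.3, both $y^j-\bar y^j$ and $A^j-\bar A^j$ are $O_\prec(n^{1/4+2\alpha})$. This is polynomially smaller than $\sqrt n$, so Lemma 2.4 gives the rank. It remains to evaluate the reference sequence. Exceptional events contribute nothing to the limits, because $\|A^j\|_F\le j\ell n$ and the other terms have polynomially bounded moments.

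For $j\ge k_0$, admissibility gives $P_T(\chi_j\circ S^j)=P_T(\chi_j\circ S^{k_0})+O_\prec(\ell)$. By Lemma 2.1 and (5.2), this term is $O_\prec(\sqrt n)$, and it contributes only $O_\prec(\sqrt n/\ell)$ to $h_{j+1}$.

Summing (5.4) gives
$$\sum_{j=1}^kH^j=-B^{k+1}-H^k=-G_{k+1}/q_{k+1}+O_\prec(\sqrt n).$$
Divide by $k$. Since $\ell/k\to c$, Lemma 2.2(a) yields (5.7).

Apart from the contribution just discarded, $h_j=P_TP_\Omega F_j(N)-t_j\sqrt n\,UV^T$, where
$$F_j(x)=\frac{\psi_\ell(jx)}{q_j}-\frac{\psi_\ell((j-1)x)}{q_{j-1}},\qquad t_j=\frac\ell\theta\Big(\frac1{q_j}-\frac1{q_{j-1}}\Big).$$
Uniformly in $j$, we have $F_j(x)=O(|x|)$ and $t_j=O(1)$. If $k-j$ is fixed, then $j(1/q_j-1/q_{j-1})\to g/(pm(c))$. Hence
$$F_j\to\frac{\varphi_c}{pm(c)}\ \text{ almost everywhere},\qquad t_j\to\frac{gc}{\theta pm(c)}.$$
Let $h$ be the right side of (5.6). By dominated convergence, $h_j-h$ has mean square $o(rn)$ for fixed $k-j$, and $O(rn)$ uniformly for $j\ge k/2$.

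For every $Q$ we have $M(Q)(h,0)+(0,h)=(h,0)$. So (5.3) and Lemma 5.1 give, w.o.p.,
$$\|H^k-h\|_F\le O(1)\sum_{k/2\le j\le k+1}\varrho^{k-j}\|h_j-h\|_F+o(1).$$
Minkowski's inequality proves (5.6), and Lemma 2.2(a) gives (5.8). □

*Remark.* For $\delta=0$, (3.2) is the two-block alternating direction method and converges to a solution of (1.1). If $\theta=1$ and $p>1/4$, Theorem 4.2 applies to its limit. Under (5.1), the normalized error is thus bounded at step $k$, but at least of order $n/r$ at convergence.

**6. The information bound.** The first result is an instance of the van Trees argument [9].

THEOREM 6.1. *Every estimator $\tilde A$ based on $(\Omega,P_\Omega C)$ satisfies $\mathbb E\,e(\tilde A)\ge(1-o(1))/(pI)$, even if it knows $r$, $p$ and $f$.*

*Proof.* Assume that the risk is finite, and put $X=P_\Omega\phi(N)$. The gradients in $L$ and $R$ of the joint log-density of factors and data are $XR-L$ and $X^TL-R$. Let
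$$Y=(XR-L)R^T+L(X^TL-R)^T.$$
Integration by parts, with the data fixed, gives
$$\mathbb E\langle\tilde A-A^*,Y\rangle=n\,\mathbb E(\|R\|_F^2+\|L\|_F^2)=2n^2r.$$
Using $\mathbb E\|RR^T\|_F^2=nr(n+r+1)$, we find $\mathbb E\|Y\|_F^2=2pIn^2r(n+2r+1)+4n^2r$. Cauchy–Schwarz finishes the proof. □

THEOREM 6.2. *Take $\tau,\beta,\delta$ as in (5.1), with $\theta\le1/(2\sqrt p)$. For every $\varepsilon>0$ there is an affine combination $\tilde A$ of finitely many averages $A_{[c_i]}$ from one run such that*
$$\lim_{n\to\infty}\mathbb E\,e(\tilde A)\le(1+\varepsilon)/(pI).$$
*The levels $c_i$ and the coefficients depend only on $f$ and $\varepsilon$.*

*Proof.* Since $v(c)<c^2$, every $c>0$ satisfies (5.1). Approximate $\phi$ in $L^2(f)$ by an odd, continuous, piecewise linear function $\psi$ of compact support. Write $\psi=\sum_ia_i\psi_{c_i}$. Then
$$\sum_ia_ic_i=\psi(\infty)=0,\qquad d:=\sum_ia_im(c_i)=\mathbb E\psi(N)\phi(N).$$
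Put $\tilde A=d^{-1}\sum_ia_im(c_i)A_{[c_i]}$. The bias terms in (5.7) cancel, leaving $P_TP_\Omega\psi(N)/(pd)$. The limiting error is $\mathbb E\psi(N)^2/(pd^2)$, which tends to $1/(pI)$ as $\psi\to\phi$. □

**7. An example: Gaussian and impulsive noise.** Scale the Gaussian noise to unit variance. With probability $\rho\in(0,1)$, add to each entry an independent impulse uniform on $[-a,a]$. The noisy experiments of [17] have $a=5\cdot10^5$, $p=0.8$, $\theta=1$, and $\rho=1/16$ or $1/8$.

Let $\Phi$ be the normal distribution function, and let $t>0$ solve Huber's equation [10]
$$2\Phi'(t)/t-2\Phi(-t)=\rho/(1-\rho).$$

COROLLARY 7.1. *Assume $4p\theta^2\rho<1$, and take $c=a^{1/4}$. For large $a$, the last condition of (5.1) holds. As $a\to\infty$, both the single-iterate error (5.8) and the information bound $1/(pI)$ tend to $1/(p(1-\rho))$, whereas*
$$\frac{3\nu}{p}\longrightarrow\frac3{2\Phi(t)-1}\cdot\frac1{p(1-\rho)}.$$

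*Proof.* The corrupted component has density $(\Phi(x+a)-\Phi(x-a))/(2a)\le1/(2a)$. Therefore
$$m(c)\to1-\rho,\quad v(c)/c^2\to\rho,\quad\mathbb EN^2\mathbf 1_{\{|N|\le c\}}\to1-\rho,\quad gc\to0.$$
These facts verify the condition and give the limit of (5.8).

The same component has Fisher information $O(1/a)$. By convexity of Fisher information, $I\le1-\rho+O(1/a)$. Together with Theorem 6.1, this gives the limit of $1/(pI)$.

Let $\omega$ be standard normal. Uniformly for $x$ in any interval $(0,K]$,
$$\frac{v(x)}{m(x)^2}\to\frac{(1-\rho)\mathbb E\min(\omega^2,x^2)+\rho x^2}{(1-\rho)^2(2\Phi(x)-1)^2}.$$
For $x\ge K$ the ratio is at least $v(K)\ge\rho K^2-o(1)$, so large $x$ do not affect the infimum. Differentiation shows that the limit is minimized at $x=t$, with value $1/((1-\rho)(2\Phi(t)-1))$. □

The factor $3/(2\Phi(t)-1)$ is about $3.69$ for $\rho=1/16$ and $4.24$ for $\rho=1/8$. It tends to $3$ as $\rho\to0$, and to infinity as $\rho\to1$.

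**8. Conclusions.** On the random data considered here, and in the parameter ranges of Section 4, the model (1.1) misses the information bound by exactly the factor $3\nu I$. ASALM recovers this factor before it converges, provided the penalty is chosen as in (5.1) and the iterates are stopped or combined as above.

Two limitations remain. The lower bound does not cover the case where $\delta=o(n)$ and, at the same time, $\tau\le(1+o(1))/(2\sqrt{pn})$. Also, the runs in [17] use rank proportional to $n$ and different penalty and stopping rules, so our theorems do not describe those runs. The independence of (5.8) from $\delta$ is consistent with the insensitivity reported there.
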